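# Meta Learning with Multiple Initializations: Minimax Few-Shot Risk for Smooth Lipschitz Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Task similarity aware MAML clusters the optimal parameters of past tasks by k-means and keeps one initialization per cluster. Its analysis leaves open what it costs to choose among the initializations, and how well any method can do. We answer both questions for Lipschitz, smooth and possibly nonconvex losses.

For every law $\mu$ of the optimal task parameters, every number $K$ of shots and every number $m$ of initializations, we determine the minimax excess risk up to universal constants. The worst case is over all task environments consistent with $\mu$. The risk is the sum of a k-means cost, a weighted sum of nearest-neighbor distances, and a term measuring the spread of $\mu$. The last two terms are unavoidable even for a learner that knows the environment.

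If each task's risk is also convex within distance $b$ of its optimum, the scales below $b$ drop out of the first two terms. The bounds then match up to a constant rescaling of $b$, provided $b$ is at most the median distance between two optima.

Sec. 3 states the characterization and Sec. 4 gives a learner that attains it. Appendices A–C contain the proofs.

## 1 Introduction

MAML [2] learns one initialization from past tasks and adapts it to a new task by a few gradient steps on $K$ samples. Zhou et al. [1] studied it for $G$-Lipschitz, $L$-smooth losses without convexity. For $q$ steps of size $\alpha\le 1/L$ from an initialization $\theta^*$, they bound the expected excess risk by

$$\frac{2G^2[(1+2\alpha L)^q-1]}{LK}+\frac1{2\alpha}\,\mathbb E\|\theta^*-\theta_T^*\|^2, \tag{1}$$

where $\theta_T^*$ is the optimal parameter of task $T$. To shrink the last term, their TSA-MAML clusters estimates of $\theta_T^*$ by k-means and learns $m$ initializations. Their Corollary 1 replaces $\theta^*$ in (1) by the initialization assigned to $T$.

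This suggests that task similarity is a property of the law $\mu$ of $\theta_T^*$, but it does not say which property. The bound (1) is one-sided. Its extension treats the assignment as given, although the assignment must be inferred from the $K$ samples. It also shows no gain from adaptation, since by smoothness $\theta^*$ itself has excess risk at most $\frac L2\mathbb E\|\theta^*-\theta_T^*\|^2$. We therefore ask:

*Given $\mu$, what few-shot risk can be guaranteed with $m$ initializations, and what do gradient steps contribute?*

Under the same Lipschitz and smoothness assumptions, we make three contributions.

**A characterization for every $\mu$.** The minimax excess risk is of order $Q_m+\Gamma+\Lambda$ (Theorem 1). Here $Q_m$ is a k-means cost of $\mu$, and $\Gamma+\Lambda$ is the price of assignment. No logarithmic factor is lost, and the constants are independent of the dimension, $\mu$, $G$, $L$, $K$ and $m$. The price $\Gamma+\Lambda$ is information-theoretic (Theorem 2).

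**The role of gradient steps.** Without local convexity, the minimax rate is attained with no gradient steps. With convex basins of radius $b$, gradient steps remove the scales below $b/8$ from $Q_m$ and $\Gamma$, at an additive cost $O(Gb/\sqrt K)$. The scales above $100b$ remain.

**A rate-optimal learner.** It adapts each initialization and then selects one by a multiscale penalty (Theorem 3). It can be built from approximate solutions of past tasks without knowing $\mu$. For bounded optima in $\mathbb R^d$, it can also be trained by exhaustive search from tasks with $K+1$ samples each (Corollary 2).

## 2 Related Work

**Task similarity.** For convex losses, Khodak et al. [3] and Denevi et al. [4] bound the transfer risk by the variance of the task optima. The closest nonconvex result besides [1] is that of Balcan et al. [5]. They bound the regret for piecewise-Lipschitz losses by an entropy of the optima at one fixed resolution, without a matching lower bound in that entropy. Konobeev et al. [6] obtain distribution-dependent lower bounds for Gaussian linear regression. Lucas et al. [7] and Wegel et al. [8] prove minimax bounds under other notions of relatedness. Clustering past solutions also appears in warm-start algorithms [9, 10], where the cost is running time. We know of no earlier two-sided result for nonconvex losses and an arbitrary law of the optima.

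**Chaining.** Our $\Gamma$ is a truncated relative of the Fernique–Talagrand functional [11], with small distances squared. Pointwise chaining bounds are known; see Audibert and Bousquet [12] and the account of Xu [13]. Liu [14] characterizes the largest expected value of a Gaussian process at a random index with a prescribed law. These results concern the fluctuations of a given process. Our lower bound must construct uniformly smooth losses whose minimizers have law exactly $\mu$, and it must hold against every learner.

**Borrowed tools.** Multiscale Taylor approximation goes back to Kolmogorov and Tikhomirov [15]. The logarithm in $\Lambda$ is a form of the price of adaptivity of Carmon and Hinder [16]. Validation with a distance-dependent penalty appears in Lawrence et al. [17]. Nested bumps are used in lower bounds for Lipschitz experts [18], and second moments on trees in detection problems [19]. The main new step is Lemma 5, a random thinning that makes such constructions work for an arbitrary $\mu$ at a constant loss.

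## 3 Minimax Analysis of Meta Learning with Multiple Initializations

### 3.1 Formulation

**Tasks.** Parameters lie in a separable real Hilbert space $\mathcal H$, for example $\mathbb R^d$, and $B(x,r)$ denotes a closed ball. We identify a data point with the loss function $\ell:\mathcal H\to\mathbb R$ that it induces. Throughout, every loss is $G$-Lipschitz and has an $L$-Lipschitz gradient.

A task $T$ is a distribution over losses with finite risk $\mathcal L_T=\mathbb E\,\ell$, together with a global minimizer $\theta_T^*$ of $\mathcal L_T$. An environment $\mathcal T$ is a distribution over tasks. For a Borel probability measure $\mu$ and $b\ge0$, let $\mathfrak E(\mu,b)$ be the set of environments in which $\theta_T^*\sim\mu$ and each $\mathcal L_T$ is convex on $B(\theta_T^*,b)$. The case $b=0$ imposes no convexity and is the setting of [1].

**Learners.** A learner $\mathcal A$ is a measurable, possibly randomized map from $K$ i.i.d. losses of a task to a point $\hat\theta\in\mathcal H$. Its excess risk is

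$$\mathrm{ER}(\mathcal A,\mathcal T)=\mathbb E\big[\mathcal L_T(\hat\theta)-\mathcal L_T(\theta_T^*)\big].$$

We call $\mathcal A$ an *$m$-start learner* if there is a fixed set $\Theta$ of at most $m$ points such that $\hat\theta\in\Theta$ whenever the gradients of all $K$ losses vanish on $\Theta$. This covers gradient adaptation from $m$ initializations with any assignment rule, step size and number of steps. For $m=\infty$ we allow all learners. Define

$$\mathcal R_{K,m}(\mu,b)=\inf_{\mathcal A\ m\text{-start}}\ \sup_{\mathcal T\in\mathfrak E(\mu,b)}\mathrm{ER}(\mathcal A,\mathcal T).$$

The learner may depend on $\mu$. Sec. 4 discusses how to do without this knowledge.

**Three measures of task similarity.** Put

$$\lambda(r,w)=\min\{Lr^2,Grw\},\qquad \psi(r)=\lambda(r,1),\qquad h(r)=\lambda(r,K^{-1/2}),$$

$$\psi_t(r)=\psi(r)\mathbf 1\{r>t\},\qquad \omega(s)=\min\Big\{1,\sqrt{\log(es)/K}\Big\}\quad(s\ge1),$$

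$$N_j=2^{2^j},\qquad w_j=\sqrt{2^j/K},\qquad J=\lceil\log_2K\rceil .$$

Let $\theta_0,\theta_1,\dots$ be i.i.d. with law $\mu$. Let $D_N=\min_{1\le i\le N}\|\theta_0-\theta_i\|$ be the distance from a new optimum to the nearest of $N$ past optima. Let $\Delta_x(u)=\inf\{r\ge0:\mathbb P(\|\theta_0-x\|>r)\le u\}$ be the upper quantile function of the distance to $x$. Define

$$Q_m(t)=\inf_{|\Theta|\le m}\mathbb E\,\psi_t\big(\operatorname{dist}(\theta_0,\Theta)\big),\qquad Q_\infty(t)=0,$$

$$\Gamma(t)=\sum_{j=0}^Jw_j\,\mathbb E\,\psi_t(D_{N_j}),\qquad \Lambda=\mathbb E\int_0^1\lambda\big(\Delta_{\theta_1}(u),\omega(1/u)\big)\,du .$$

When distances are below $G/L$, the quantity $Q_m(0)$ is $L$ times the k-means cost of $\mu$. The $j$-th term of $\Gamma$ multiplies the error left by $N_j$ stored solutions by the statistical price $\sqrt{\log_2N_j/K}$ of refining the choice. The term $\Lambda$ is a convex-type rate in which rare outliers receive a logarithmic weight.

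We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to universal constants. Infinite values are allowed.

### 3.2 Main Results

**Theorem 1.** *Assume that the losses are $G$-Lipschitz and $L$-smooth. For every $\mu$, every $K\ge1$ and every $m\in\{1,2,\dots,\infty\}$,*

$$\mathcal R_{K,m}(\mu,0)\asymp Q_m(0)+\Gamma(0)+\Lambda .$$

*More generally, for every $b\ge0$,*

$$Q_m(100b)+\Gamma(100b)+\Lambda\ \lesssim\ \mathcal R_{K,m}(\mu,b)\ \lesssim\ Q_m(b/8)+\Gamma(b/8)+\Lambda+h(b).$$

*The term $h(b)$ can be dropped if $\mathbb P(\|\theta_0-\theta_1\|\ge b)\ge1/2$.*

Only the first term depends on $m$. The other two persist with unlimited training tasks and unlimited computation.

**Theorem 2.** *Assume that the losses are $G$-Lipschitz and $L$-smooth. For every $\mu$, $K\ge1$ and $b\ge0$,*

$$\sup_{\mathcal T\in\mathfrak E(\mu,b)}\ \inf_{\mathcal A}\ \mathrm{ER}(\mathcal A,\mathcal T)\ \gtrsim\ \Gamma(100b)+\Lambda ,$$

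*where the infimum is over all learners. This remains true if every task must have a unique minimizer.*

**Consequences for TSA-MAML.** Take $b=0$. Theorem 1 shows that clustering the optimal parameters, with cost $\psi$, is a rate-optimal way to place the initializations. It also determines how many are useful. Once $Q_m(0)\le\Gamma(0)+\Lambda$, further initializations gain at most a constant factor.

The assignment has a real cost. If $\mu$ is uniform on two points at distance $r$, then $Q_2(0)=0$, yet the minimax risk is of order $\min\{Lr^2,Gr/\sqrt K\}$. So no learner that infers the assignment from data can guarantee $O(1/K)$ plus a multiple of the k-means cost.

### 3.3 Results on Group-Structured Tasks

**Corollary 1.** *Assume that the losses are $G$-Lipschitz and $L$-smooth. Let $\mu$ be uniform on a union of $M\ge2$ balls of radius $\sigma$ in $\mathbb R^d$. Suppose that their centers have mutual distances in $[R,2R]$ and that $0<\sigma\le R/8$. Then*

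$$\mathcal R_{K,\infty}(\mu,0)\asymp h(R)+\psi(R)\,\omega(M)+\psi(\sigma)\min\big\{1,\sqrt{d/K}\big\}.$$

*If $16\sigma\le b\le R/500$, then*

$$\mathcal R_{K,m}(\mu,b)\asymp\begin{cases}\psi(R),&m\le M/2,\\ h(R)+\psi(R)\,\omega(M),&m\ge M.\end{cases}$$

In the second regime each group fits inside a basin, and both ingredients of TSA-MAML help. Multiple initializations turn a risk that does not decay with $K$ into one of order $K^{-1/2}$. Gradient steps remove the dependence on the dimension.

## 4 A Rate-Optimal Learner with Multiple Initializations

The learner takes an ordered library $x_1,\dots,x_n\in\mathcal H$. Repetitions are allowed, and entries after the $N_J$-th are discarded. Let $r_0=G/(L\sqrt K)$. Put $\beta=b/2$ if $K\ge2$ and $b>r_0$, and $\beta=0$ otherwise.

**Algorithm 1.**

1. **Adapt.** From each distinct $x_i$, run one pass of SGD on the first $\lfloor K/2\rfloor$ losses. Use step size $\beta/(G\sqrt{\lfloor K/2\rfloor})$ and project onto $B(x_i,\beta)$. Let $y_i$ be the average iterate. If $\beta=0$, set $y_i=x_i$.

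2. **Penalize.** For $0\le j\le J$ let
$$Y_j=\{y_i:i\le n\wedge N_j\},\qquad a_j=2\beta+8\max_{i\le n\wedge N_j}\|x_i-x_1\|.$$
For $y\in Y_J$ let $j(y)=\min\{j:\|y-y_1\|\le a_j\}$. With the universal constant $C_0$ of Lemma 7, set
$$\operatorname{pen}(y)=C_0\Big[Gw_{j(y)}\|y-y_1\|+\sum_{j=1}^Jw_j\,\psi\big(\operatorname{dist}(y,Y_{j-1})\big)\Big].$$

3. **Select.** Call $y\in Y_J$ *eligible* if $y=y_1$ or $\|y-y_1\|\ge r_0$. Output an eligible point that minimizes $\widehat{\mathcal L}(y)+\operatorname{pen}(y)$, where $\widehat{\mathcal L}$ is the mean of the remaining $\lceil K/2\rceil$ losses.

A library with $m$ distinct points requires only $m$ runs of SGD and gives an $m$-start learner. The penalty favors candidates close to early entries, so a random order favors the regions where tasks are frequent.

**Theorem 3.** *Assume that the losses are $G$-Lipschitz and $L$-smooth. Let $(\theta_i,x_i)$, $i\le n$, be i.i.d. pairs, independent of the new task and its samples. Suppose that $\theta_i\sim\mu$ and $\|x_i-\theta_i\|\le\eta(\theta_i)$ for a 1-Lipschitz function $\eta\ge0$. Then for every $\mathcal T\in\mathfrak E(\mu,b)$, Algorithm 1 satisfies, in expectation over the library,*

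$$\mathrm{ER}\ \lesssim\ \Gamma(b/8)+\Lambda+h(b)+\mathbb E\,\psi_{b/8}(D_n)+\mathbb E\,\psi_{b/8}\big(\eta(\theta_0)\big). \tag{2}$$

A constant $\eta$ describes a learner that stores approximate solutions of $n$ past tasks and does not know $\mu$. The choice $\eta=\operatorname{dist}(\cdot,\Theta)$ describes a learner that rounds each solution to its nearest cluster center. For bounded optima in finite dimension, the task solutions need not be observed at all.

**Corollary 2.** *Assume that the losses are $G$-Lipschitz and $L$-smooth, that $m<\infty$, and that $\mu$ is supported in $B(0,R)\subset\mathbb R^d$. There is a procedure that uses $G,L,b,R,m$ and $n$ i.i.d. training tasks from $\mathcal T\in\mathfrak E(\mu,b)$, with $K+1$ samples each, and returns an $m$-start learner with*

$$\mathbb E\,\mathrm{ER}\lesssim Q_m(b/16)+\Gamma(b/8)+\Lambda+h(b)+G(R+b)\sqrt{\frac{m\,[\,d\log(3n)+\log(J+1)\,]}{n}} .$$

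## 5 Conclusion

For smooth Lipschitz losses, the minimax few-shot risk is determined up to constants by the k-means cost, the nearest-neighbor distances and the spread of the task optima. Initializations must cover the scales above the basin radius, and gradient steps handle those below it.

The characterization is worst-case over losses, so a particular network may do better. The constants are large and have not been optimized. For $b>0$ the two bounds use thresholds that differ by a constant factor. The procedure of Corollary 2 is an exhaustive search, and we do not claim that its dependence on $n$ is optimal.

## A Proofs of The Results in Sec. 3.2

The following facts are used throughout the appendices.

- The function $\lambda$ is nondecreasing in both arguments, and $\lambda(\kappa r,\kappa'w)\le\kappa^2\kappa'\lambda(r,w)$ for $\kappa,\kappa'\ge1$. Hence $\lambda(r+r',w)\le4\lambda(r,w)+4\lambda(r',w)$.
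- The ratio $\psi(r)/r$ is nondecreasing, $\psi/\sqrt K\le h\le\psi$, and $1\le w_J\le\sum_{j\le J}w_j\lesssim1$.
- Since $\nabla\mathcal L_T(\theta_T^*)=0$, we have $\mathcal L_T(x)-\mathcal L_T(\theta_T^*)\le\psi(\|x-\theta_T^*\|)$.

Moreover, $K^{-1/2}\le\omega(1/u)\le\sqrt{\log(e/u)/K}$ gives

$$\mathbb E\,h(\|\theta_0-\theta_1\|)\le\Lambda,\qquad \int_0^1\lambda\big(r,\omega(1/u)\big)\,du\lesssim h(r). \tag{3}$$

### A.1 Auxiliary Lemmas

**Lemma 1.** *For $p\in(0,1]$ we have $\sum_{j=0}^Jw_j(1-p)^{N_j}\lesssim\omega(1/p)$. If $p\le1/2$, the two sides are of the same order.*

*Proof.* Let $i\ge0$ be the least integer with $N_i\ge1/p$, so that $2^i\asymp\log(e/p)$. The terms with $j\le i$ sum to $O(w_{i\wedge J})=O(\omega(1/p))$. For $j=i+l\le J$ with $l\ge1$, we have $w_j=2^{l/2}w_i$ and $pN_j\ge2^{2^l-1}$. So these terms, if there are any, sum to $O(w_i)$.

For the lower bound, take the largest $j\le J$ with $N_j\le1/p$. Then $(1-p)^{N_j}\ge1/4$ and $w_j\gtrsim\omega(1/p)$. □

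**Lemma 2.** *For $c\in\mathcal H$ and $r>0$ there is a function $\varphi_{c,r}:\mathcal H\to[0,1]$ that equals $1$ on $B(c,r)$ and $0$ where $\|x-c\|\ge2r$. Its gradient vanishes unless $r<\|x-c\|<2r$. The gradient of $\frac{\psi(r)}{12}\varphi_{c,r}$ is bounded by $G$ and is $L/2$-Lipschitz.*

*Proof.* Let $g(t)$ equal $1$, $1-2(t-1)^2$, $2(2-t)^2$ and $0$ on $[0,1]$, $[1,\frac32]$, $[\frac32,2]$ and $[2,\infty)$ respectively. Then $|g'|\le2$ and $g'$ is 4-Lipschitz. Put $\varphi_{c,r}(x)=g(\|y\|)$ with $y=(x-c)/r$. Its gradient is $r^{-1}g'(\|y\|)\Pi(y)$, where $\Pi$ is the projection onto the unit ball. This gradient is bounded by $2/r$ and is $6/r^2$-Lipschitz. □

**Lemma 3.** *Let $P_\pm$ be the law of $K$ independent signs with mean $\pm\varepsilon$, where $0\le\varepsilon\le1/2$. Then $\sum_sP_\pm(s)^2/P_\mp(s)\le e^{6K\varepsilon^2}$. Also, $\min\{f,g\}\ge f-f^2/(4g)$ for all $f\ge0$ and $g>0$.*

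*Proof.* The sum equals $(1+4\varepsilon^2/(1-\varepsilon^2))^K$. The second claim follows from $(2g-f)^2\ge0$. □

**Lemma 4.** *For every $\mu$ there is an environment with convex losses and $\theta_T^*\sim\mu$ in which every learner has $\mathrm{ER}\ge\Lambda/96$.*

*Proof.* Let $r=\|\theta_0-\theta_1\|$. On an enlarged probability space there is a variable $U$, uniform on $(0,1)$ given $\theta_1$, with $r=\Delta_{\theta_1}(U)$.

To each triple $(\theta_0,\theta_1,U)$ we attach two tasks. The first has optimum $\theta_0$ and weight $\frac13$. The second has optimum $\theta_1$ and weight $\frac13U^{-1/2}$. Since $\mathbb E[U^{-1/2}\mid\theta_1]=2$, the resulting environment has $\theta_T^*\sim\mu$.

If $r=0$, both tasks use the zero loss. Otherwise put $z=(\theta_0+\theta_1)/2$ and $\varepsilon=\min\{Lr/G,\ \omega(1/U)/4\}$. Let $H_r(y)$ equal $\|y\|^2/2$ for $\|y\|\le r$ and $r\|y\|-r^2/2$ otherwise. For $s=\pm1$ define

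$$\ell_s(x)=\frac{G\varepsilon}{r}H_r(x-z)-\frac{Gs}{2r}\langle\theta_0-\theta_1,\,x-z\rangle .$$

These losses are convex, $G$-Lipschitz and $L$-smooth. Let $s$ have mean $\varepsilon$ in the first task and $-\varepsilon$ in the second. The two risks are minimized at $\theta_0$ and $\theta_1$ respectively, with value $-G\varepsilon r/8$, and their sum is nonnegative. So at every point the two excess risks sum to at least $G\varepsilon r/4$.

Even if the learner is told the triple and the signs,

$$\mathrm{ER}\ge\frac13\,\mathbb E\Big[\frac{G\varepsilon r}4\sum_s\min\{P_+(s),U^{-1/2}P_-(s)\}\Big]\overset{①}{\ge}\frac1{24}\,\mathbb E[G\varepsilon r]\ge\frac\Lambda{96}.$$

Here ① follows from Lemma 3, because $e^{6K\varepsilon^2}\le\sqrt{e/U}$ and so the sum is at least $1-\sqrt e/4\ge1/2$. □

The next lemma hides the optimum among decoys at many scales at once. Let $A=10^9$, and let $\bar k$ be the least $k\ge1$ with $A^k\ge K$. For $1\le k\le\bar k$ put

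$$p_k=e^{-A^k},\qquad \varepsilon_k=\tfrac12\sqrt{A^{k-1}/K}\le\tfrac12,\qquad \rho_k(x)=\min\{r\ge0:\mu(B(x,r))\ge p_k\}.$$

Each $\rho_k$ is 1-Lipschitz, and $\rho_{k+1}\le\rho_k$. A *schedule* consists of finite nonempty sets $\mathcal N_k\subset\mathcal H$ and a measurable map $\theta\mapsto\mathcal K(\theta)\subseteq\{1,\dots,\bar k\}$ with two properties.

- **(S1)** If $k\in\mathcal K(\theta)$, then $\rho_k(\theta)>100b$ and $\operatorname{dist}(\theta,\mathcal N_k)\le\rho_k(\theta)/100$.
- **(S2)** If $k<k'$ both lie in $\mathcal K(\theta)$, then $k'\ge k+2$, $\rho_{k'}(\theta)\le\rho_k(\theta)/100$ and $|\mathcal N_k|\le2/p_{k+1}$.

**Lemma 5.** *For every schedule there is an environment in $\mathfrak E(\mu,b)$ in which every learner has*

$$\mathrm{ER}\ \gtrsim\ \mathbb E\sum_{k\in\mathcal K(\theta_0)}\varepsilon_k\,\psi\big(\rho_k(\theta_0)\big).$$

*Proof.* **Step 1: bumps.** A *bump of level $k$* is a pair $v=(k,c)$ with $c\in\mathcal N_k$. A point $\theta$ *owns* $v$ if $k\in\mathcal K(\theta)$ and $c$ is its nearest point in $\mathcal N_k$, with ties broken in a fixed order. Let $\Omega_v$ be the set of owners of $v$, and let $\mathcal V(\theta)$ be the set of bumps that $\theta$ owns. Discard the bumps with no owner. Put

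$$r_v=\rho_k(c)/25,\quad B_v=B(c,3r_v),\quad \varphi_v=\varphi_{c,r_v},\quad \alpha_v=\psi(r_v)/12,\quad \varepsilon_v=\varepsilon_k .$$

If $\theta\in\Omega_v$, then (S1) gives $0.99\rho_k(\theta)\le\rho_k(c)\le1.01\rho_k(\theta)$. Together with (S1) and (S2), this implies the following.

- **(G1)** $b\le r_v$ and $B(\theta,b)\subseteq B(c,r_v)$.
- **(G2)** $B_v\subseteq B(\theta,\rho_k(\theta)/5)$ and $\mu(\Omega_v)\le\mu(B_v)\le p_k$.
- **(G3)** If $\theta$ also owns a bump $v'$ of higher level, then $B_{v'}\subseteq B(\theta,\rho_k(\theta)/500)\subseteq B(c,r_v)$.

Say that a bump $u=(k,c)$ *touches* $x$ if $B_u$ meets $B(x,\rho_k(x)/5)$. In that case

$$\|c-x\|\le0.2\rho_k(x)+0.12\big(\rho_k(x)+\|c-x\|\big).$$

Hence $\|c-x\|\le0.4\rho_k(x)$ and $0<\rho_k(c)\le1.4\rho_k(x)$. It follows that

$$\Omega_u\subseteq B_u\subseteq B(x,0.6\rho_k(x)),\qquad \mu\big(B(x,0.6\rho_k(x))\big)\le p_k. \tag{4}$$

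**Step 2: random thinning.** Declare each bump $v$ of level $k$ *open*, independently, with probability

$$q_v=\frac{\mu(\Omega_v)}{\sqrt{p_k}}+\frac{\sqrt{p_k}}{|\mathcal N_k|}\le2\sqrt{p_k}.$$

The sets $\Omega_v$ of one level are disjoint. So the $q_v$ of level $k$ sum to at most $2/\sqrt{p_k}$. By (4), their sum over the bumps that touch a given point is at most $2\sqrt{p_k}$.

Let $\mathcal O$ be the set of open bumps, and put $U_{\mathcal O}=\bigcup_{v\in\mathcal O}B_v$. Call $\theta$ *planted* if

- **(P1)** all bumps in $\mathcal V(\theta)$ are open,
- **(P2)** no other open bump touches $\theta$, and
- **(P3)** $\mu(U_{\mathcal O})\le1/2$.

The event (P1) has probability $q(\theta)=\prod_{v\in\mathcal V(\theta)}q_v$. Given (P1), condition (P2) fails with probability at most $2\sum_k\sqrt{p_k}$. Given (P1), the mean of $\mu(U_{\mathcal O})$ is at most $\sum_k(p_k+2\sqrt{p_k})$, by (G2). Markov's inequality now gives

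$$\mathbb P(\theta\text{ is planted})\ge\Big(1-8\sum_k\sqrt{p_k}\Big)q(\theta)\ge\tfrac34\,q(\theta). \tag{5}$$

**Step 3: losses.** Fix $\mathcal O$, and let $\mathcal W\subseteq\mathcal O$ be the set of bumps that have a planted owner. For signs $s=(s_v)_{v\in\mathcal W}$ define

$$\ell_s=\sum_{v\in\mathcal W}\alpha_vs_v\varphi_v .$$

We claim that at each point at most one $\nabla\varphi_v$ with $v\in\mathcal W$ is nonzero. Let $u\ne v$ lie in $\mathcal W$, with $B_u\cap B_v\ne\emptyset$ and with the level of $u$ at most that of $v$. Take a planted owner $\theta$ of $v$. By (G2) and the monotonicity of $\rho_k$ in $k$, the bump $u$ touches $\theta$. By (P2), $\theta$ owns $u$, so $u$ has strictly lower level than $v$. By (G3), $\nabla\varphi_u=0$ on $B_v$, which proves the claim.

At most two bumps therefore contribute to $\nabla\ell_s(x)-\nabla\ell_s(x')$. By Lemma 2, $\ell_s$ is $G$-Lipschitz and $L$-smooth.

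**Step 4: the environment.** We use two kinds of tasks, both with independent signs.

- In the *planted task* of a planted point $\theta$, the sign $s_v$ has mean $-\varepsilon_v$ if $v\in\mathcal V(\theta)$, and mean $+\varepsilon_v$ otherwise.
- In the *null task* of a point $\theta\notin U_{\mathcal O}$, every $s_v$ has mean $+\varepsilon_v$.

In either task, a bump with negative mean equals $1$ on $B(\theta,b)$, by (G1). A bump with positive mean has $\theta\notin B_v$, and so it vanishes on $B(\theta,b)$ because $b\le r_v$. Thus $\theta$ is a global minimizer and the risk is constant on $B(\theta,b)$. The excess risk at $x$ is

$$\sum_{v:\ \mathbb Es_v<0}\alpha_v\varepsilon_v\big(1-\varphi_v(x)\big)+\sum_{v:\ \mathbb Es_v>0}\alpha_v\varepsilon_v\,\varphi_v(x). \tag{6}$$

Define the measures

$$\nu^1_{\mathcal O}(d\theta)=\frac{\mathbf 1\{\theta\text{ planted}\}}{q(\theta)}\,\mu(d\theta),\qquad \nu^0_{\mathcal O}(d\theta)=\mathbf 1\{\theta\notin U_{\mathcal O}\}\,\mu(d\theta).$$

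For each of the finitely many values of $\mathcal O$, give the planted tasks weight $\frac12\mathbb P(\mathcal O)\nu^1_{\mathcal O}$ and the null tasks weight $\frac12\mathbb P(\mathcal O)\nu^0_{\mathcal O}$. Both $\mathbb E\nu^1_{\mathcal O}$ and $\mathbb E\nu^0_{\mathcal O}$ are at most $\mu$. Assign the unused part of $\mu$ to tasks with zero loss. The result is an environment in $\mathfrak E(\mu,b)$.

**Step 5: reduction to testing.** Reveal $\mathcal O$ and the array $S$ of all sampled signs to the learner. Let $P_\theta$ and $P_0$ be the laws of $S$ in the planted and null tasks. Put $f_v=\int_{\Omega_v}P_\theta\,\nu^1_{\mathcal O}(d\theta)$, which is zero for $v\notin\mathcal W$. Then

$$\begin{aligned}\mathrm{ER}&\overset{①}{\ge}\frac12\sum_v\alpha_v\varepsilon_v\,\mathbb E\sum_S\min\big\{f_v(S),\tfrac12P_0(S)\big\}\\ &\overset{②}{\ge}\frac12\sum_v\alpha_v\varepsilon_v\Big[\frac34\mu(\Omega_v)-\frac12\,\mathbb E\sum_S\frac{f_v(S)^2}{P_0(S)}\Big].\end{aligned} \tag{7}$$

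Step ① uses (6) and the fact that $\nu^0_{\mathcal O}(\mathcal H)\ge1/2$ whenever $\mathcal W\ne\emptyset$, by (P3). Step ② uses Lemma 3 and (5).

**Step 6: second moment.** For planted $\theta$ and $\theta'$, the sum $\sum_SP_\theta(S)P_{\theta'}(S)/P_0(S)$ factors over bumps. A bump $u$ owned by both contributes at most $e^{6K\varepsilon_u^2}$, and every other bump contributes $1$. Both points are planted with probability at most $\prod_{u\in\mathcal V(\theta)\cup\mathcal V(\theta')}q_u$. Hence

$$\mathbb E\sum_S\frac{f_v(S)^2}{P_0(S)}\le\int_{\Omega_v}\int_{\Omega_v}\ \prod_{u\in\mathcal V(\theta)\cap\mathcal V(\theta')}\frac{e^{6K\varepsilon_u^2}}{q_u}\ \mu(d\theta')\,\mu(d\theta).$$

Fix $\theta$, and split the inner integral according to the shared bump $u\in\mathcal V(\theta)$ of highest level, say $k$. Three estimates apply.

- The point $\theta'$ lies in $\Omega_u$, and $\mu(\Omega_u)/q_u\le e^{-A^k/2}$.
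- The exponential factors have product at most $\exp(\frac32\sum_{l\le k}A^{l-1})\le e^{3A^{k-1}}$.
- By (S2), any other shared bump $u'$ has level $l\le k-2$ and satisfies $1/q_{u'}\le2/(p_{l+1}\sqrt{p_l})\le e^{2A^{l+1}}$. These factors have product at most $e^{4A^{k-1}}$.

The inner integral is therefore at most $\sum_{k\ge1}\exp(-A^k/2+7A^{k-1})\le1/2$. By (7),

$$\mathrm{ER}\ge\frac14\sum_v\alpha_v\varepsilon_v\,\mu(\Omega_v).$$

The lemma follows because $\alpha_v\gtrsim\psi(\rho_k(\theta))$ whenever $v$ has level $k$ and $\theta\in\Omega_v$. □

### A.2 Proof of Theorem 2

*Proof.* Let $V$ denote the left side of the theorem. Lemma 4 gives $V\gtrsim\Lambda$, so we may assume $\Lambda<\infty$. Put $t=100b$ and $z_k(\theta)=\varepsilon_k\psi_t(\rho_k(\theta))$. Given $\theta_0$, we have $\|\theta_0-\theta_1\|\ge\rho_k(\theta_0)$ with probability at least $1/2$. So each $z_k$ is integrable, by (3).

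**Step 1: from $\Gamma$ to the radii.** Write $\rho_k=\rho_k(\theta_0)$. By considering the largest $k$ with $D_N\le\rho_k$, if there is one, we get

$$\psi_t(D_N)\le\psi(D_N)\mathbf 1\{D_N>\rho_1\}+\sum_{k<\bar k}\psi_t(\rho_k)\mathbf 1\{D_N>\rho_{k+1}\}+\psi_t(\rho_{\bar k}).$$

We have $\mathbb P(D_N>\rho_k\mid\theta_0)\le(1-p_k)^N$. The first term on the right has mean at most $(1-p_1)^{N-1}\mathbb E\psi(\|\theta_0-\theta_1\|)$.

Now set $N=N_j$, multiply by $w_j$, sum over $j$ and apply Lemma 1. Note that $\omega(1/p_1)\lesssim K^{-1/2}$, $\omega(1/p_{k+1})\lesssim\varepsilon_k$ and $1\lesssim\varepsilon_{\bar k}$. With (3), this yields

$$\Gamma(t)\lesssim\Lambda+\mathbb E\sum_kz_k(\theta_0). \tag{8}$$

**Step 2: dominant levels.** Let $k^*(\theta)$ be the largest $k\le\bar k$ with $\rho_k(\theta)>t$. Points with no such $k$ contribute nothing and are ignored. Call $k<k^*(\theta)$ a *gap* of $\theta$ if $\rho_{k+1}(\theta)\le\rho_k(\theta)/100$. If $k<k^*(\theta)$ is not a gap, then $z_k\le10^4A^{-1/2}z_{k+1}\le z_{k+1}/2$. Consequently

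$$\sum_kz_k\le2z_{k^*}+2\sum_{k\text{ gap}}z_k. \tag{9}$$

**Step 3: three schedules.** Say that $\mathcal N_k$ *serves* $\theta$ if $\operatorname{dist}(\theta,\mathcal N_k)\le\rho_k(\theta)/100$.

For the first schedule, let every $\mathcal N_k$ be a long initial segment of a dense sequence in $\mathcal H$. Put $\mathcal K(\theta)=\{k^*(\theta)\}$ if $\mathcal N_{k^*(\theta)}$ serves $\theta$, and $\mathcal K(\theta)=\emptyset$ otherwise. Then (S1) holds and (S2) is vacuous. As the segment grows, Lemma 5 and monotone convergence give $V\gtrsim\mathbb Ez_{k^*}$.

For the other two schedules and $k<\bar k$, let $\mathcal N_k$ consist of $\lceil1/p_{k+1}\rceil$ independent draws from $\mu$. Let $\mathcal N_{\bar k}$ be any singleton. If $k$ is a gap of $\theta$, then $\mathcal N_k$ serves $\theta$ with probability at least $1-1/e$. We can thus fix the sets $\mathcal N_k$ so that the served gaps carry at least half of $\mathbb E\sum_{k\text{ gap}}z_k$.

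Let $\mathcal K(\theta)$ be the set of served even gaps in one schedule, and the set of served odd gaps in the other. Both satisfy (S1) and (S2). Lemma 5 gives $V\gtrsim\mathbb E\sum_{k\text{ gap}}z_k$. Together with (8) and (9), this proves $V\gtrsim\Gamma(t)+\Lambda$.

**Step 4: unique minimizers.** In any of these environments, replace each sample, with probability $1/(2K)$, by the convex loss $LH_{G/L}(\cdot-\theta_T^*)$. The environment stays in $\mathfrak E(\mu,b)$, and $\theta_T^*$ becomes the unique minimizer. The excess risk at each point is at least half of its old value. With probability at least $1/2$, independently of the task, no sample is replaced. So the lower bound loses at most a factor $4$. □

### A.3 Proof of Theorem 1

*Proof.* **Lower bound.** Theorem 2 supplies $\Gamma(100b)+\Lambda$. For the remaining term, let $m<\infty$ and take an $m$-start learner with set $\Theta$. For $\theta\sim\mu$ put $r=\operatorname{dist}(\theta,\Theta)/2$. If $2r>100b$, give the task the deterministic loss $-\frac{\psi(r)}{12}\varphi_{\theta,r}$. Otherwise give it the zero loss.

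This environment lies in $\mathfrak E(\mu,b)$, and all losses and gradients vanish on $\Theta$. The output therefore lies in $\Theta$, and its excess risk is at least $\psi_{100b}(2r)/48$. Hence $\mathcal R_{K,m}(\mu,b)\ge Q_m(100b)/48$.

**Upper bound.** We use Theorem 3, which is proved independently in Appendix C. Fix $\Theta$ with $|\Theta|\le m$. The learner draws $n=N_J$ points $\theta_i$ from $\mu$, rounds each to its nearest point $x_i\in\Theta$, and runs Algorithm 1. This is an $m$-start learner.

Apply (2) with $\eta=\operatorname{dist}(\cdot,\Theta)$, use $\mathbb E\psi_{b/8}(D_{N_J})\le\Gamma(b/8)$, and take the infimum over $\Theta$. For $m=\infty$, take $x_i=\theta_i$ and $\eta=0$.

Finally, $h(0)=0$, and (3) gives $h(b)\le2\Lambda$ when $\mathbb P(\|\theta_0-\theta_1\|\ge b)\ge1/2$. □

## B Proof of The Result in Sec. 3.3

### B.1 Proof of Corollary 1

*Proof.* Any two optima are within distance $3R$. With probability at least $1/2$ they lie in different balls, and are then at least $3R/4$ apart. So (3) gives $\Lambda\asymp h(R)$.

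**The case $b=0$.** With $p(r)=\mu(B(\theta_0,r))$ we have

$$\Gamma(0)=\mathbb E\int_0^{3R}\sum_jw_j\big(1-p(r)\big)^{N_j}\,d\psi(r).$$

For the lower bound, $p(r)\le1/M$ when $r\le R/2$, and $p(r)\le2^{-d}$ when $r\le\sigma/2$.

For the upper bound, $p(r)\ge1/M$ when $r\ge2\sigma$. When $r\le2\sigma$, shrinking the ball that contains $\theta_0$ toward $\theta_0$ shows that $p(r)\ge(r/2\sigma)^d/M$. Also, $\psi(2^{-l}r)\le2^{-l}\psi(r)$ implies

$$\int_0^{2\sigma}\sqrt{1+\log(2\sigma/r)}\,d\psi(r)\lesssim\psi(\sigma).$$

Lemma 1 now gives $\Gamma(0)\asymp\psi(R)\omega(M)+\psi(\sigma)\omega(2^d)$, and Theorem 1 gives the first claim.

**The case $16\sigma\le b\le R/500$.** For $t\in\{b/8,100b\}$, we have $D_N>t$ exactly when all $N$ draws miss the ball containing $\theta_0$. By Lemma 1, $\Gamma(t)\asymp\psi(R)\omega(M)$. Also $h(b)\le h(R)$.

If $m\ge M$, then $Q_m(b/8)=0$. If $m\le M/2$, at least half of the balls are farther than $R/4$ from any given set of $m$ points. In that case $Q_m(t)\asymp\psi(R)$, which dominates the other terms. Theorem 1 gives the second claim. □

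## C Proofs of The Results in Sec. 4

We use two standard results.

**Projected SGD** [20, Theorem 14.8 and Sec. 14.4.1]. Suppose that $\mathcal L$ is convex on $B(x,\beta)$, that $\theta\in B(x,\beta)$, and that the stochastic gradients are unbiased with norm at most $G$. Run $k$ steps of projected SGD from $x$ with step size $\beta/(G\sqrt k)$. The average iterate $y$ satisfies $\mathbb E\mathcal L(y)-\mathcal L(\theta)\le G\beta/\sqrt k$.

**Concentration.** Let $W$ be the mean of $k$ i.i.d. centered Hilbert-valued variables of norm at most $4$. Then $\mathbb E\|W\|\le4/\sqrt k$, and the bounded differences inequality [21] gives

$$\mathbb P\big(\|W\|>4/\sqrt k+t\big)\le e^{-kt^2/32}. \tag{10}$$

### C.1 Auxiliary Lemmas

**Lemma 6.** *Let $X\ge0$ have upper quantile function $\Delta$. Let $\tau\ge1$, which may depend on $X$, satisfy $\mathbb P(\tau>s)\le2/s$ for all $s\ge1$. Then*

$$\mathbb E\,\lambda\big(X,\omega(\tau)\big)\le3\int_0^1\lambda\big(\Delta(u),\omega(1/u)\big)\,du .$$

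*Proof.* On an enlarged space there are uniform variables $U,U'$ with $X=\Delta(U)$ and $\tau\le2/U'$. Then $\omega(\tau)\le\sqrt2\,\omega(1/U')$. By considering which of $U$ and $U'$ is smaller, we get

$$\lambda\big(\Delta(U),\omega(1/U')\big)\le\lambda\big(\Delta(U),\omega(1/U)\big)+\lambda\big(\Delta(U'),\omega(1/U')\big).$$

Taking expectations proves the claim. □

**Lemma 7.** *Fix the task, the library and the first $\lfloor K/2\rfloor$ losses. Write $\mathcal L=\mathcal L_T$ and $\mathcal L^*=\min\mathcal L$. For a suitable universal $C_0$, the output $\hat\theta$ of Algorithm 1 satisfies, for every $y\in Y_J$,*

$$\begin{aligned}\mathbb E\,\mathcal L(\hat\theta)-\mathcal L^*\lesssim{}&\big[\mathcal L(y)-\mathcal L^*\big]+\sum_{j=1}^Jw_j\,\psi\big(\operatorname{dist}(y,Y_{j-1})\big)\\&+\lambda\big(\|y-y_1\|,w_{j(y)}\big)+\sum_{j=0}^J\frac{h(a_j)}{N_j^2}.\end{aligned} \tag{11}$$

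*Proof.* **Step 1: deviations.** Let $Z=\mathcal L-\widehat{\mathcal L}$, and let $Z_u(y)=Z(u)+\langle\nabla Z(u),y-u\rangle$ be its Taylor model at $u$. Let $\xi_j$ be the largest norm of the quantities

$$\frac{\nabla Z(u)}G,\qquad \frac{Z(v)-Z(u)}{G\|v-u\|},\qquad \frac{Z(v)-Z_u(v)}{\psi(\|v-u\|)},\qquad \frac{\|v-u\|\,(\nabla Z(v)-\nabla Z(u))}{\psi(\|v-u\|)},$$

over $u\in Y_j$ for the first and over distinct $u,v\in Y_j$ for the others. There are at most $4N_j^2$ of them. Each is a mean of $\lceil K/2\rceil$ i.i.d. centered variables of norm at most $4$. By (10) and a union bound, there is a universal $C_1$ with $\mathbb P(\xi_j>C_1w_j+t)\le4N_j^{-2}e^{-Kt^2/64}$ for all $t\ge0$. Hence

$$\mathbb E(\xi_j-C_1w_j)_+\lesssim N_j^{-2}K^{-1/2}. \tag{12}$$

**Step 2: chaining the Taylor models.** Fix $y\in Y_J$. Let $u_j$ be a nearest point of $Y_j$ to $y$, and put $\delta_j=\|y-u_j\|$. Then $u_J=y$, and the $\delta_j$ are nonincreasing and at most $\|y-y_1\|$. We have the identity

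$$Z_{u_j}(y)-Z_{u_{j-1}}(y)=\big[Z(u_j)-Z_{u_{j-1}}(u_j)\big]+\big\langle\nabla Z(u_j)-\nabla Z(u_{j-1}),\,y-u_j\big\rangle .$$

Since $\|u_j-u_{j-1}\|\le2\delta_{j-1}$ and $\psi(r)/r$ is nondecreasing, the right side is at most $6\xi_j\psi(\delta_{j-1})$ in absolute value. We start the chain at $j_0=j(y)$, where $|Z_{u_{j_0}}(y)-Z(y_1)|\le3G\xi_{j_0}\|y-y_1\|$. Telescoping gives

$$|Z(y)-Z(y_1)|\le3G\xi_{j_0}\|y-y_1\|+6\sum_{j>j_0}\xi_j\,\psi(\delta_{j-1}).$$

Set $C_0=6C_1$. Note that $\psi(\delta_{j-1})\le G\|y-y_1\|$. If $y\ne y_1$ is eligible, then also $r_0\le\|y-y_1\|\le a_j$ for all $j\ge j_0$. So every eligible $y$ satisfies

$$|Z(y)-Z(y_1)|\le\operatorname{pen}(y)+\Xi,\qquad \Xi=6G\sum_{j:\ a_j\ge r_0}a_j(\xi_j-C_1w_j)_+ . \tag{13}$$

For $a\ge r_0$ we have $Ga/\sqrt K=h(a)$. Thus (12) gives $\mathbb E\,\Xi\lesssim\sum_jN_j^{-2}h(a_j)$.

**Step 3: comparison.** For every eligible $y$,

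$$\mathcal L(\hat\theta)\overset{①}{\le}\widehat{\mathcal L}(\hat\theta)+\operatorname{pen}(\hat\theta)+Z(y_1)+\Xi\overset{②}{\le}\widehat{\mathcal L}(y)+\operatorname{pen}(y)+Z(y_1)+\Xi ,$$

where ① is (13) and ② is the selection rule. Taking expectations,

$$\mathbb E\,\mathcal L(\hat\theta)\le\mathcal L(y)+\operatorname{pen}(y)+\mathbb E\,\Xi. \tag{14}$$

Now let $y\in Y_J$ be arbitrary and put $r=\|y-y_1\|$. If $Lr\ge Gw_{j(y)}$, then $y$ is eligible and $Grw_{j(y)}=\lambda(r,w_{j(y)})$, so (14) gives (11).

Otherwise $\lambda(r,w_{j(y)})=Lr^2$, and we apply (14) to $y_1$, whose penalty is zero. Smoothness gives $\|\nabla\mathcal L(y)\|^2\le2L(\mathcal L(y)-\mathcal L^*)$. Therefore

$$\mathcal L(y_1)-\mathcal L^*\le\mathcal L(y)-\mathcal L^*+r\|\nabla\mathcal L(y)\|+\tfrac L2r^2\le2\big(\mathcal L(y)-\mathcal L^*\big)+Lr^2 ,$$

and (11) follows again. □

### C.2 Proof of Theorem 3

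*Proof.* Since $\mathbb E\psi_{b/8}(D_{N_J})\le\Gamma(b/8)$, we may assume $n\le N_J$. Let $\mathcal B$ be the right side of (2). Write $\theta_0=\theta_T^*$ and $r=\|\theta_0-x_1\|$. The choice of $\beta$ ensures that

$$\psi_{\beta/4}\le\psi_{b/8}+h(b),\qquad G\beta/\sqrt K\le h(b). \tag{15}$$

Indeed, $h(b)=Gb/\sqrt K$ when $\beta>0$, and $h(b)=\psi(b)$ when $\beta=0$. We apply Lemma 7 and show that each term of (11) has mean $O(\mathcal B)$.

**The last term.** We have

$$h(a_j)\lesssim h(b)+\sum_{l\le n\wedge N_j}\big[h(\|\theta_l-\theta_1\|)+h(\eta(\theta_l))\big].$$

By (3) and $h\le\psi_{b/8}+h(b)$, this has mean $O(N_j\mathcal B)$. Since $\sum_jN_j^{-1}\le1$, the last term of (11) has mean $O(\mathcal B)$.

For the other terms we choose $y=y_i$, where the index $i$ depends only on $\theta_0$ and the library. When $i=1$, the two middle terms vanish.

**Case 1: $r\le\beta$.** Take $i=1$. The ball $B(x_1,\beta)$ contains $\theta_0$ and lies in $B(\theta_0,b)$. By the SGD bound and (15), the first term has mean $O(h(b))$.

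**Case 2: $r>\beta$ and $\eta(\theta_0)\ge r/2$.** Take $i=1$. The first term is at most $\psi(2r)\le16\psi_{\beta/4}(\eta(\theta_0))$, which has mean $O(\mathcal B)$ by (15).

**Case 3: $r>\beta$ and $\eta(\theta_0)<r/2$.** Let $i$ be the first index with $\|x_i-\theta_0\|\le\beta$. If there is none, let $x_i$ be a nearest library point to $\theta_0$. Put $s_j=\min_{l\le n\wedge N_j}\|x_l-\theta_0\|$. Then $\|x_i-\theta_0\|\le\max\{\beta,s_J\}$.

*First and second terms.* If $s_J\le\beta$, the SGD bound applies as in Case 1. Otherwise $\mathcal L(y_i)-\mathcal L^*\le\psi(2s_J)\le4\psi_\beta(s_J)$.

If $s_{j-1}\le\beta$, then $y_i\in Y_{j-1}$. Otherwise $\operatorname{dist}(y_i,Y_{j-1})\le4s_{j-1}$. So the second term is at most $16\sum_{j\ge1}w_j\psi_\beta(s_{j-1})$.

Since $\eta$ is 1-Lipschitz, $s_j\le2D_{n\wedge N_j}+\eta(\theta_0)$. Hence

$$\psi_\beta(s_j)\le16\big[\psi_{\beta/4}(D_{N_j})+\psi_{\beta/4}(D_n)+\psi_{\beta/4}(\eta(\theta_0))\big].$$

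By (15) and $w_j=\sqrt2\,w_{j-1}$, both terms have mean $O(\mathcal B)$.

*Third term.* For the analysis, extend $(\theta_l,x_l)$ to an infinite i.i.d. sequence. Also draw $x_0$ given $\theta_0$ so that $(\theta_0,x_0)$ is one more independent copy of these pairs. Define

$$\tau=\min\{l\ge2:\ \|x_l-x_1\|\ge\|x_0-x_1\|\}.$$

Given $(\theta_1,x_1)$, the points $x_0,x_2,x_3,\dots$ are exchangeable. Thus $\mathbb P(\tau>s\mid\theta_1,x_1)\le1/\lfloor s\rfloor\le2/s$ for $s\ge1$.

In the present case $r\le\|x_0-x_1\|+r/2$, so

$$\|y_i-y_1\|\le4r\le8\|x_0-x_1\|.$$

If $N_j\ge n$, then $a_j$ bounds every $\|y_l-y_1\|$. If $\tau\le N_j<n$, then $a_j\ge8\|x_0-x_1\|$. So $j(y_i)$ is at most the least $j$ with $N_j\ge\tau\wedge n$. That $j$ has $N_j\le\tau^2$, and therefore $w_{j(y_i)}\le2\omega(\tau)$.

Since $r\le\|\theta_0-\theta_1\|+\eta(\theta_1)$, the third term is at most a constant times

$$\lambda\big(\|\theta_0-\theta_1\|,\omega(\tau)\big)+\psi_{b/8}\big(\eta(\theta_1)\big)+\lambda\big(b,\omega(\tau)\big).$$

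We bound the mean of this expression over the whole probability space, applying Lemma 6 conditionally on $(\theta_1,x_1)$. The first summand has mean at most $3\Lambda$. The second has mean at most $\mathcal B$. The third has mean $O(h(b))$, by (3). Adding the three cases proves (2). □

### C.3 Proof of Corollary 2

*Proof.* Let $\mathcal G\subset B(0,R)$ be an $(R/n)$-net of that ball with at most $(3n)^d$ points. Consider Algorithm 1 with all libraries of length $N_J$ that take at most $m$ distinct values in $\mathcal G$. Break ties by a fixed order on $\mathcal G$.

Such a learner is determined by $x_1$, by the distinct values, and by the least $j$ for which each value occurs among the first $N_j$ entries. So this family contains at most $[(3n)^d(J+1)]^m$ learners.

Take any $\Theta$ with $|\Theta|\le m$. By projection we may assume $\Theta\subset B(0,R)$. Round independent draws from $\mu$ first to $\Theta$ and then to $\mathcal G$. Theorem 3 applies with $\eta=\operatorname{dist}(\cdot,\Theta)+R/n$, and

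$$\psi_{b/8}(\eta)\le4\psi_{b/16}\big(\operatorname{dist}(\cdot,\Theta)\big)+4GR/n .$$

The best learner in the family is at least as good as this random one. Taking the infimum over $\Theta$, its excess risk in $\mathcal T$ is at most a constant times

$$Q_m(b/16)+\Gamma(b/8)+\Lambda+h(b)+GR/n .$$

Run each learner on the first $K$ losses of each training task, and score its output $\hat\theta$ by $\ell_{K+1}(\hat\theta)-\ell_{K+1}(0)$. The scores are bounded by $G(R+b)$ in absolute value. Their mean is the learner's excess risk plus a constant that is the same for all learners. Return the learner with the smallest average score. Hoeffding's maximal inequality over the finite family gives the remaining term of the bound. □
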